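# An Almost Global Error Bound for Entropic Model Predictive Optimal Transport, Uniform in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies how accurately entropic model predictive optimal transport brings $N$ controllable, possibly underactuated, linear agents to $N$ desired states at which every agent can rest. We treat the continuous-time closed loop with a quadratic input cost and the exact entropic coupling. Ito and Kashima showed that it approaches an invariant set, which may contain points far from the target. We prove that, for every regularization parameter $\varepsilon>0$ and almost every initial state, the agents converge to an equilibrium whose mean squared error, in the norms defined by the control cost, is at most $(r+25)\varepsilon/2$. Here $r$ is the dimension of the affine hull of the desired states, which is at most the number of inputs of one agent. The bound depends neither on $N$ nor on the spacing or diameter of the desired states. Examples show that it cannot be lowered below $r\varepsilon/2$.

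## I. Introduction

Many tasks for multi-agent systems, such as formation and coverage, amount to moving a population of agents to a prescribed distribution. When control effort matters, this is an optimal transport (OT) problem over dynamical systems, in which destinations and inputs must be chosen together. Since the population is typically large, both the algorithm and its guarantees should scale well with the number of agents $N$.

Ito and Kashima [1] addressed the computational side by combining model predictive control with entropy-regularized OT, which can be solved by the Sinkhorn algorithm [3]. In [2], they extended the resulting feedback, called entropic model predictive OT (Ent-MPOT), to underactuated agents. The main theorem of [2] states that every trajectory approaches an invariant set containing the equilibria. For a different, cycle-based OT controller, descent of a surrogate transport cost was recently shown in [4].

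However, the theorem of [2] does not tell whether the transport succeeds. Some equilibria approach the target as the regularization parameter $\varepsilon$ tends to zero [1, Lemma 1], but others stay far from it. Moreover, the entropic OT cost is nonconvex in the states, so estimates for its global minimizers do not apply to the limit of a trajectory.

Related landscapes have been studied outside control. Rose [5] described the stability of a cluster in deterministic annealing through its covariance. Local optima of the entropic OT cost for Gaussian mixture data are examined in [6], [7]. For unregularized quantization of a density, [8] bounds the error in terms of the separation of the particles. The problem here concerns arbitrary discrete targets, with a different cost for each agent.

In this letter, we show under the assumptions of [2, Theorem 1] that almost every trajectory ends with a mean squared error of order at most $\varepsilon$, uniformly in $N$. We first adapt Łojasiewicz's convergence argument [9] and the saddle-avoidance argument of [10], [11] to the underactuated loop. The main new step is a covariance inequality that holds at every second-order critical point of the entropic OT cost. It is proved by sparsifying the coupling, in the manner of [12]–[15], and rounding the result to a random permutation.

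*Organization:* Section II recalls Ent-MPOT. Section III states the main theorem, and Section IV presents the covariance inequality behind it. Section V examines sharpness, and Section VI concludes. Proofs are collected in the appendices.

*Notation:* We write $[N]:=\{1,\dots,N\}$, $\|x\|_G^2:=x^\top Gx$, and $[x_1;\cdots;x_N]$ for a stacked vector. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a symmetric matrix $X$, $\operatorname{tr}X_+$ is the sum of its positive eigenvalues. The set of $N\times N$ doubly stochastic matrices is $\mathcal T$. By Birkhoff's theorem, it is the convex hull of the permutation matrices. Given $\pi\in\mathcal T$ and $a\in\mathbb R^N$, put $\operatorname{Var}_i(a):=\min_{c\in\mathbb R}\sum_j\pi_{ij}(a_j-c)^2$.

## II. Brief Review of Ent-MPOT

Consider $N\ge2$ agents $\dot x_i=A_ix_i+B_iu_i$ with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The desired states $x_1^{\mathsf d},\dots,x_N^{\mathsf d}$ need not be distinct. We use the same hypothesis as [2].

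**Assumption 1.** Each pair $(A_i,B_i)$ is controllable, and there are inputs $\bar u_{ij}$ with
$$A_ix_j^{\mathsf d}+B_i\bar u_{ij}=0,\qquad i,j\in[N].\tag{1}$$
◇

Fix a horizon $T_{\rm h}>0$ and define
$$G_i:=\Big(\int_0^{T_{\rm h}}{\rm e}^{-A_it}B_iB_i^\top{\rm e}^{-A_i^\top t}\,{\rm d}t\Big)^{-1},\qquad \bar A_i:=A_i-B_iB_i^\top G_i .$$
The matrix $\bar A_i$ is Hurwitz [16]. The quantity $\|x_i-x_j^{\mathsf d}\|_{G_i}^2$ is the least energy $\int_0^{T_{\rm h}}\|u_i-\bar u_{ij}\|^2{\rm d}t$ that steers agent $i$ from $x_i$ to $x_j^{\mathsf d}$. We denote the corresponding block diagonal matrices by $G$ and $\bar A$.

Let $\varepsilon>0$ and $\tau:=\varepsilon/2$. For $x=[x_1;\cdots;x_N]$, set
$$J(x,\pi):=\sum_{i,j}\pi_{ij}\Big(\tfrac12\|x_i-x_j^{\mathsf d}\|_{G_i}^2+\tau\log\pi_{ij}\Big),\qquad V(x):=\min_{\pi\in\mathcal T}J(x,\pi).$$
The minimizer $\pi^*(x)$ is unique and has the form [17, Section 4.2]
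$$\tau\log\pi_{ij}^*(x)=-\tfrac12\|x_i-x_j^{\mathsf d}\|_{G_i}^2-a_i(x)-b_j(x).\tag{2}$$
In the notation of [2], $\pi^*=NP^*$, and $V$ is $N/2$ times the entropic OT cost plus a constant.

The temporary target of agent $i$ and the deviation from it are
$$y_i(x):=\sum_j\pi^*_{ij}(x)x_j^{\mathsf d},\qquad e_i(x):=x_i-y_i(x).$$
Ent-MPOT applies $u_i=-B_i^\top G_ie_i(x)+\sum_j\pi^*_{ij}(x)\bar u_{ij}$. By (1), the closed loop is
$$\dot x=\bar A\,e(x),\tag{3}$$
and its equilibria form the set $\mathcal R:=\{x:e(x)=0\}$.

Put $\hat B_i:={\rm e}^{-A_iT_{\rm h}}B_i$ and
$$o_i(x):=[B_i^\top G_ie_i(x);\ \hat B_i^\top G_ie_i(x)].$$
Theorem 1 of [2] asserts that every solution of (3) approaches the largest invariant subset of $\{x:o(x)=0\}$. This subset contains $\mathcal R$.

## III. Global Convergence and Steady-State Error

We measure the distance from the target by
$$\mathcal W^2(x):=\min_{\sigma}\frac1N\sum_{i=1}^N\|x_i-x^{\mathsf d}_{\sigma(i)}\|_{G_i}^2,$$
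where $\sigma$ ranges over the permutations of $[N]$. This is the energy per agent still needed to complete the transport exactly in time $T_{\rm h}$. For identical agents, it is the squared 2-Wasserstein distance between the two empirical distributions in the norm $\|\cdot\|_{G_1}$.

Let $r$ be the dimension of the affine hull of the desired states, and let $D:=\max_{i,j,l}\|x_j^{\mathsf d}-x_l^{\mathsf d}\|_{G_i}$. Controllability implies that $[A_i\ B_i]$ has rank $n$. Hence the space of rest states $\{\xi:A_i\xi\in\operatorname{Im}B_i\}$ has dimension $\operatorname{rank}B_i$, and (1) gives $r\le m$.

We can now state the main result, which is proved in Appendix II.

**Theorem 1.** Let Assumption 1 hold and let $\varepsilon>0$.

(i) Every solution of (3) converges to a point $x^\infty\in\mathcal R$.

(ii) For Lebesgue almost every $x(0)\in\mathbb R^{nN}$, the limit satisfies
$$\mathcal W^2(x^\infty)\le\frac\varepsilon2\left(r+\min\Big\{25,\ \frac{r\,{\rm e}^{2D^2/\varepsilon}}{N-1}\Big\}\right).\tag{4}$$
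◇

Part (i) implies [2, Theorem 1] and is a preliminary to part (ii). By (4), the choice $\varepsilon=2\delta/(m+25)$ guarantees $\mathcal W^2(x^\infty)\le\delta$ from almost every initial state, for any number of agents and any admissible targets. If $N\to\infty$ with $r$ and $D^2/\varepsilon$ bounded, the correction to $r$ in (4) vanishes.

The exceptional set in (ii) cannot be dropped. For identical agents, the state in which all agents sit at the centroid of the desired states is an equilibrium for every $\varepsilon$. Its error is the variance of the desired states, however small $\varepsilon$ is.

## IV. Covariance Inequality at Second-Order Critical Points

Almost every trajectory turns out to end at an equilibrium where $\nabla^2V\succeq0$. To exploit this condition, we use the following standard sensitivity formulas, derived in Appendix I.

**Lemma 1.** The maps $\pi^*$ and $V$ are real analytic, and $\nabla V=Ge$. For each $x$, there are linear functionals $f_i,g_j$ on $\mathbb R^{nN}$ such that, with
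$$\phi_{ij}(z):=z_i^\top G_i(x_j^{\mathsf d}-x_i)-f_i(z)-g_j(z),$$
the matrix $(\pi_{ij}^*\phi_{ij}(z))$ has zero row and column sums, and
$$z^\top\nabla^2V(x)z=\|z\|_G^2-\frac1\tau\sum_{i,j}\pi^*_{ij}\phi_{ij}(z)^2.\tag{5}$$
◇

Let $x\in\mathcal R$ satisfy $\nabla^2V(x)\succeq0$. Put $\pi:=\pi^*(x)$ and
$$h_{ij}:=\tau^{-1/2}G_i^{1/2}(x_j^{\mathsf d}-x_i).\tag{6}$$
The equilibrium condition reads
$$\sum_j\pi_{ij}h_{ij}=0,\qquad i\in[N].\tag{7}$$
Substituting $z_i=(\tau G_i)^{-1/2}v_i$ in (5), and regarding $f_i,g_j$ as functionals of $v$, we obtain
$$\sum_{i,j}\pi_{ij}\big(v_i^\top h_{ij}-f_i(v)-g_j(v)\big)^2\le\|v\|^2,\qquad v\in\mathbb R^{nN}.\tag{8}$$

The error of $x$ is controlled by the covariances $\Sigma_i:=\sum_j\pi_{ij}h_{ij}h_{ij}^\top$. Without the terms $g_j$, (8) would give $\Sigma_i\preceq I$, which is the critical temperature condition of [5]. These terms, however, come from the column constraints on $\pi$, and they allow a single $\Sigma_i$ to be of order $N$; see Proposition 2. The next theorem shows that the excess over $I$ is nevertheless bounded on average.

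**Theorem 2.** Let $\pi\in\mathcal T$, vectors $h_{ij}\in\mathbb R^n$, and linear functionals $f_i,g_j$ satisfy (7) and (8). Then
$$\sum_{i=1}^N\operatorname{tr}(\Sigma_i-I)_+\le25N.$$
◇

The proof is in Appendix III. Rounding $\pi$ to a random permutation bounds the total variance by the number of nonzero entries of $\pi$, which is $N^2$ for an entropic coupling. We therefore first replace $\pi$ by a coupling with $O(N)$ nonzero entries. The replacement preserves the variance in the directions where $\Sigma_i$ exceeds $I$, and in those directions it weakens (8) only by a constant factor.

## V. Examples

This section shows how far Theorem 1 can be improved. Both propositions are proved in Appendix IV. First, the term $r\varepsilon/2$ is unavoidable for every agent model.

**Proposition 1.** Let all agents share a controllable pair $(A,B)$. Let $1\le r\le\operatorname{rank}B$, $N\ge r+1$, $\varepsilon>0$, and $\eta\in(0,1)$. Then there are distinct desired states, satisfying Assumption 1 and having an $r$-dimensional affine hull, for which (3) has an asymptotically stable equilibrium with $\mathcal W^2=\eta r\varepsilon/2$. ◇

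Thus, for $r\ge1$ and $N\ge r+1$, the best bound valid for all problem data and almost all initial states lies between $r\varepsilon/2$ and $(r+25)\varepsilon/2$.

As an illustration, take the double integrators simulated in [2]. Here $r\le1$, all velocities vanish at an equilibrium, and the position entry of $G_i$ is $12/T_{\rm h}^3$. From almost every initial state, the final mean squared position error is therefore at most $13\varepsilon T_{\rm h}^3/12$, for any $N$ and any desired positions. By Proposition 1, it can be arbitrarily close to $\varepsilon T_{\rm h}^3/24$ on an open set of initial states.

Next, the mean over agents in $\mathcal W^2$ cannot be replaced by a maximum.

**Proposition 2.** For every $N\ge3$ and $\varepsilon>0$, there are nonidentical agents with $n=m=r=2$ and desired states satisfying Assumption 1 such that
$$\min_j\|x_1^\infty-x_j^{\mathsf d}\|_{G_1}^2\ge N\varepsilon/16$$
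for all initial states in a nonempty open set. ◇

## VI. Conclusions

For continuous-time Ent-MPOT under Assumption 1, we proved that almost every trajectory converges to an equilibrium with mean squared error at most $(r+25)\varepsilon/2$. This is optimal up to the additive constant $25$, whose best value we have not determined. The analysis uses the exact coupling and does not cover the discrete-time scheme with finitely many Sinkhorn iterations.

## Appendix I. Proof of Lemma 1

Let $\xi_{ij}:=(x_j^{\mathsf d})^\top G_ix_i$. Since the row sums of $\pi$ are fixed, $\pi^*$ minimizes
$$\sum_{i,j}\pi_{ij}\big(-\xi_{ij}+\tfrac12\|x_j^{\mathsf d}\|_{G_i}^2+\tau\log\pi_{ij}\big)$$
over $\mathcal T$. For every $\xi\in\mathbb R^{N\times N}$, the minimizer has positive entries, and the Hessian in $\pi$ is positive definite there. By the analytic implicit function theorem, $\pi^*$ is an analytic function of $\xi$, and hence of $x$. The envelope theorem gives $\nabla V=Ge$.

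Normalize $b_N=0$ in (2), so that $a_i$ and $b_j$ are smooth, and let $f_i,g_j$ be their differentials at $x$. By (2), the derivative of $\pi^*$ in the direction $z$ is $\pi'_{ij}=\pi^*_{ij}\phi_{ij}(z)/\tau$. Its row and column sums vanish. Consequently,
$$z^\top\nabla^2Vz=\|z\|_G^2-\sum_{i,j}\pi'_{ij}z_i^\top G_ix_j^{\mathsf d}=\|z\|_G^2-\sum_{i,j}\pi'_{ij}\phi_{ij}(z),$$
which is (5). ∎

## Appendix II. Proof of Theorem 1

Dots denote derivatives along (3).

*Step 1: A strict Lyapunov function.* Integrating the derivative of ${\rm e}^{-A_it}B_iB_i^\top{\rm e}^{-A_i^\top t}$ gives
$$A_iG_i^{-1}+G_i^{-1}A_i^\top=B_iB_i^\top-\hat B_i\hat B_i^\top.\tag{9}$$
Let $\mu_i:=G_ie_i$. As in [2], it follows that
$$\dot V=\sum_i\mu_i^\top\bar A_iG_i^{-1}\mu_i=-\tfrac12\|o\|^2.\tag{10}$$

We show that $o$ also controls the motion of the temporary targets. By (9), $G_i\dot x_i=-A_i^\top\mu_i-G_i\hat B_i\hat B_i^\top\mu_i$. Hence (1) yields
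$$\dot\xi_{ij}=\bar u_{ij}^\top B_i^\top\mu_i-(x_j^{\mathsf d})^\top G_i\hat B_i\hat B_i^\top\mu_i,$$
which is linear in $o_i$. By Appendix I, $y$ is a smooth function of $\xi$. Thus, on any compact set $\Omega$, we have $\|\dot y\|\le c\|o\|$ for some $c>0$.

Let $Q\succ0$ solve $\bar A^\top Q+Q\bar A=-I$. Since $\dot e=\bar Ae-\dot y$, on $\Omega$ we have
$$\frac{\rm d}{{\rm d}t}\|e\|_Q^2=-\|e\|^2-2e^\top Q\dot y\le-\tfrac12\|e\|^2+2c^2\|Q\|_2^2\|o\|^2.$$
Therefore, for all sufficiently small $\gamma>0$, the analytic function $U:=V+\gamma\|e\|_Q^2$ satisfies
$$\dot U\le-\tfrac\gamma2\|e\|^2\quad\text{on }\Omega.\tag{11}$$

*Step 2: Convergence.* We use the following form of Łojasiewicz's theorem [9, Theorem 2.2]. Let $U$ be real analytic and let $x(t)$ be a bounded $C^1$ curve. If $\dot U\le-c_1\|\nabla U\|\|\dot x\|$ for some $c_1>0$, and $\dot U=0$ implies $\dot x=0$, then $x(t)$ converges.

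Every solution of (3) is bounded, because $\bar A$ is Hurwitz and $y$ is bounded. Choose $\Omega$ to contain the solution. On $\Omega$, both $\dot x=\bar Ae$ and $\nabla U=Ge+2\gamma(\partial e/\partial x)^\top Qe$ have norm at most a constant times $\|e\|$. So (11) gives both hypotheses, and $x(t)$ converges. Its limit is necessarily an equilibrium, which proves (i).

*Step 3: Linear instability of saddles.* Let $x^{\mathsf e}\in\mathcal R$, and suppose that $H:=\nabla^2V(x^{\mathsf e})$ satisfies $z_0^\top Hz_0<0$ for some $z_0$. The Jacobian of (3) at $x^{\mathsf e}$ is $L:=\bar AG^{-1}H$. The gradient of $U$ vanishes at $x^{\mathsf e}$, and the quadratic term of $U$ there is
$$U_2(z)=\tfrac12z^\top Hz+\gamma\|G^{-1}Hz\|_Q^2.$$
Take $\Omega$ to be a ball centered at $x^{\mathsf e}$. Choose $\gamma$ so small that (11) holds and $U_2(z_0)<0$. Comparing second-order terms in (11) gives
$$\nabla U_2(z)^\top Lz\le-\tfrac\gamma2\|G^{-1}Hz\|^2 .$$

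We have $z^\top Hz=(Hz)^\top H^\dagger(Hz)$, where $H^\dagger$ is the pseudoinverse. Hence $|U_2(z)|$ is at most a constant times $\|G^{-1}Hz\|^2$. For some $c_2>0$, it follows that
$$\nabla U_2(z)^\top Lz\le-c_2|U_2(z)|\le c_2U_2(z).$$
Thus $U_2({\rm e}^{Lt}z_0)\le{\rm e}^{c_2t}U_2(z_0)$, and ${\rm e}^{Lt}z_0$ grows exponentially. So $L$ has an eigenvalue with positive real part.

*Step 4: Avoidance of saddles.* This step follows [10], [11]. The vector field (3) is smooth with linear growth, so its time-one map $\psi$ is a diffeomorphism. The center-stable manifold theorem [18, Theorem III.7] gives the following. If the Jacobian of $\psi$ at a fixed point has an eigenvalue of modulus greater than one, then the fixed point has an open neighborhood $O$ such that all points whose forward orbits remain in $O$ lie in a $C^1$ disk of positive codimension.

By Step 3, this applies to every equilibrium with $\nabla^2V\not\succeq0$. Countably many of the neighborhoods cover all such equilibria. If a solution converges to one of these equilibria, it eventually remains in one of the chosen neighborhoods. Then $\psi^k(x(0))$ lies in the corresponding disk for some integer $k\ge0$. Such initial states lie in a countable union of null sets. Hence $\nabla^2V(x^\infty)\succeq0$ for almost every $x(0)$.

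*Step 5: The error bound.* For such a limit, take $\pi=\pi^*(x^\infty)$ and define $h_{ij}$ by (6), so that (7) and (8) hold. Birkhoff's theorem gives
$$\mathcal W^2(x^\infty)\le\frac1N\sum_{i,j}\pi_{ij}\|x_i^\infty-x_j^{\mathsf d}\|_{G_i}^2=\frac\tau N\sum_i\operatorname{tr}\Sigma_i.\tag{12}$$
Each $x_i^\infty$ lies in the convex hull of the desired states, so $\operatorname{rank}\Sigma_i\le r$. Hence $\operatorname{tr}\Sigma_i\le r+\operatorname{tr}(\Sigma_i-I)_+$, and Theorem 2 yields $\mathcal W^2(x^\infty)\le(r+25)\tau$.

For the other bound in (4), put $\kappa:={\rm e}^{2D^2/\varepsilon}$. Since $\|x_i^\infty-x_j^{\mathsf d}\|_{G_i}\le D$, (2) implies $\pi_{ij}\pi_{kl}\le\kappa\pi_{il}\pi_{kj}$. Summing over $l$ gives $\pi_{ij}\le\kappa\pi_{kj}$, and so $\operatorname{Var}_i\le\kappa\operatorname{Var}_k$ for all $i,k$.

Apply (8) to a vector $v$ whose only nonzero block is $v_i$. With $a:=(v_i^\top h_{ij})_j$, $g:=(g_j(v))_j$, and $\omega:=(N-1)/\kappa$, we obtain
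$$\operatorname{Var}_i(a-g)+\omega\operatorname{Var}_i(g)\le\|v_i\|^2 .$$
The triangle and Cauchy–Schwarz inequalities then give
$$v_i^\top\Sigma_iv_i=\operatorname{Var}_i(a)\le(1+1/\omega)\|v_i\|^2 .$$
Therefore $\operatorname{tr}\Sigma_i\le r+r\kappa/(N-1)$, and (12) completes the proof. ∎

## Appendix III. Proof of Theorem 2

We first establish a sparsification lemma. With unspecified constants, it follows from [15, Theorem 1.2], which builds on [13], [14]. The direct proof below supplies explicit constants and uses a variant of the barrier function of [12].

**Lemma 2.** Let $d\ge1$, let $\{\rho_l\}$ be a finite family in $\mathbb R^d$, and put $M(p):=\sum_lp_l\rho_l\rho_l^\top$. Let $p^0\ge0$ satisfy $M(p^0)\preceq I$, and let $\mathcal A$ be a matrix with $q$ rows. Then there is $p\ge0$ with at most $q+3d+1$ nonzero entries such that $\mathcal Ap=\mathcal Ap^0$ and $M(p)\preceq5.2\,I$. ◇

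*Proof.* For $M\succeq0$, define
$$\Phi(M):=\min\Big\{\log b+\frac1{2d}\operatorname{tr}\big[M(bI-M)^{-1}\big]:\ b\ge2,\ bI\succ M\Big\}.$$
The minimum is attained, since the objective diverges at every open end of the feasible interval. We have $M\preceq{\rm e}^{\Phi(M)}I$, and the choice $b=2$ gives $\Phi(M(p^0))\le\log2+\frac12$.

Suppose that $p\ge0$ has support $\mathcal S$ of size $q+1+k$ with $k>3d$. We shall remove at least one entry while preserving $\mathcal Ap$ and increasing $\Phi$ only slightly.

Write $M=M(p)$, let $b$ attain $\Phi(M)$, and put $R:=(bI-M)^{-1}$. The derivative of the objective at $b$ is nonnegative, so $b\operatorname{tr}(MR^2)\le2d$. If $t_1,\dots,t_d\ge0$ are the eigenvalues of $MR$, this reads $\sum_at_a(1+t_a)\le2d$. By convexity, their mean is at most one. Thus
$$\operatorname{tr}(MR)\le d,\qquad b\operatorname{tr}(MR^2)\le2d.\tag{13}$$

Put $w_l:=\sqrt{p_l}\,\rho_l$. For $\delta\in\mathbb R^{\mathcal S}$, extended by zero outside $\mathcal S$, define
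$$\Delta(\delta):=\sum_l\delta_lw_lw_l^\top,\qquad\mathcal X\delta:=\sqrt b\,R^{1/2}\Delta(\delta)R .$$
Let $\chi_l$ be the image under $\mathcal X$ of the $l$th unit vector. By Cauchy–Schwarz and (13),
$$\sum_l\|\chi_l\|_F=\sum_l\|R^{1/2}w_l\|\cdot\sqrt b\,\|Rw_l\|\le\sqrt2\,d.$$

Let $\mathcal K\subset\mathbb R^{\mathcal S}$ be the subspace on which $\mathcal A\,(p_l\delta_l)_l=0$ and $\operatorname{tr}(R^2\Delta(\delta))=0$. Its dimension is at least $k$. We claim that
$$c:=\min\{\|\mathcal X\delta\|_F:\delta\in\mathcal K,\ \|\delta\|_\infty=1\}\le\theta:=\sqrt2\,d/k.\tag{14}$$
To see this, assume $c>0$. Let $\mathcal Y$ be the orthogonal projection onto $\mathcal X\mathcal K$ followed by the inverse of $\mathcal X|_{\mathcal K}$. Then $\|\mathcal Y\chi\|_\infty\le\|\chi\|_F/c$ for every matrix $\chi$, and $\mathcal Y\mathcal X$ is a projection onto $\mathcal K$. Therefore
$$k\le\operatorname{tr}(\mathcal Y\mathcal X)=\sum_l(\mathcal Y\chi_l)_l\le\sqrt2\,d/c,$$
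which proves (14).

Take a minimizer $\delta$ in (14), with its sign chosen so that some entry equals $-1$. Set $p'_l:=p_l(1+\delta_l)$. Then $p'\ge0$, $\mathcal Ap'=\mathcal Ap$, and $p'$ has strictly smaller support.

Let $M':=M(p')$ and $\Theta:=R^{1/2}\Delta(\delta)R^{1/2}$. We have $\mathcal X\delta=\Theta(bR)^{1/2}$ and $bR\succeq I$. Hence
$$\|\Theta\|_2\le\theta<1,\qquad\operatorname{tr}(R\Theta)=0,\qquad b\operatorname{tr}(R\Theta^2)\le\theta^2 .$$
In particular, $bI-M'=R^{-1/2}(I-\Theta)R^{-1/2}\succ0$. Using $(I-\Theta)^{-1}\preceq I+\Theta+\Theta^2/(1-\theta)$, we obtain
$$\operatorname{tr}\big[M'(bI-M')^{-1}\big]=b\operatorname{tr}\big[R(I-\Theta)^{-1}\big]-d\le\operatorname{tr}(MR)+\frac{\theta^2}{1-\theta}.$$
Consequently,
$$\Phi(M')\le\Phi(M)+\frac{d}{k(k-\sqrt2\,d)}.$$

Start from $p^0$ and repeat this step until the support has at most $q+3d+1$ elements. Each integer $k>3d$ occurs at most once. The total increase of $\Phi$ is therefore at most
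$$\int_3^\infty\frac{{\rm d}t}{t(t-\sqrt2)}=\frac1{\sqrt2}\log\frac3{3-\sqrt2}<0.451 .$$
The final vector satisfies $M(p)\preceq2{\rm e}^{0.951}I\preceq5.2\,I$. ∎

We now prove Theorem 2 in three steps.

*Step 1: Few eigenvalues exceed one.* Let $E_i$ be the span of the eigenvectors of $\Sigma_i$ with eigenvalues greater than one, viewed inside the $i$th block of $\mathbb R^{nN}$. Put $E:=\bigoplus_iE_i$ and $d:=\dim E$. If $d=0$, there is nothing to prove.

We have $d\le N-1$. Otherwise, some nonzero $v\in E$ would solve the $N-1$ equations $g_1(v)=\dots=g_N(v)$. By (7), the left side of (8) would then equal
$$\sum_i\Big[v_i^\top\Sigma_iv_i+(f_i(v)+g_1(v))^2\Big]>\|v\|^2,$$
a contradiction.

Let $\hat h_{ij}\in E_i$ be the orthogonal projection of $h_{ij}$, placed in the $i$th block. With $\Lambda:=\sum_{i,j}\pi_{ij}\|\hat h_{ij}\|^2$, we have
$$\sum_i\operatorname{tr}(\Sigma_i-I)_+=\Lambda-d.\tag{15}$$

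*Step 2: Sparsification.* Represent the restrictions of $f_i,g_j$ to $E$ by vectors $\hat f_i,\hat g_j\in E$, and put $\rho_{ij}:=\hat h_{ij}-\hat f_i-\hat g_j$. By (8), $\sum_{i,j}\pi_{ij}\rho_{ij}\rho_{ij}^\top\preceq I$ on $E$. Apply Lemma 2 to $p^0=\pi$, preserving the following linear equations:

- all row and column sums of $p$ equal one ($2N-1$ equations);
- $\sum_{i,j}p_{ij}\hat h_{ij}=0$ ($d$ equations);
- $\sum_{i,j}p_{ij}\|\hat h_{ij}\|^2=\Lambda$ (one equation).

Here $q=2N+d$. We obtain $p\in\mathcal T$ satisfying these equations, with support $\mathcal S$, such that
$$|\mathcal S|\le2N+4d+1,\qquad\sum_{i,j}p_{ij}\rho_{ij}\rho_{ij}^\top\preceq5.2\,I.\tag{16}$$

*Step 3: Rounding.* By Birkhoff's theorem, there is a random permutation matrix $\Pi$ with $\mathbb E\Pi=p$. It is almost surely supported in $\mathcal S$. Put $Z:=\sum_{i,j}\Pi_{ij}\hat h_{ij}$. This sum contains exactly one vector from each of the mutually orthogonal spaces $E_i$, so $\mathbb E\|Z\|^2=\Lambda$.

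On the other hand, $\Pi-p$ has zero row and column sums. Hence
$$Z=\sum_{\mathcal S}(\Pi_{ij}-p_{ij})\hat h_{ij}=\sum_{\mathcal S}(\Pi_{ij}-p_{ij})\rho_{ij}.$$
Applying Cauchy–Schwarz and (16) to $v^\top Z$ for unit vectors $v\in E$ gives
$$\|Z\|^2\le5.2\sum_{\mathcal S}\frac{(\Pi_{ij}-p_{ij})^2}{p_{ij}}.$$
Taking expectations, we find
$$\Lambda\le5.2\sum_{\mathcal S}(1-p_{ij})=5.2\,(|\mathcal S|-N)\le5.2\,(N+4d+1).$$
Since $d\le N-1$, we conclude that $\Lambda-d\le5.2(N+1)+19.8(N-1)<25N$. By (15), the theorem follows. ∎

## Appendix IV. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Choose an $r$-dimensional subspace $X$ of $\{\xi:A\xi\in\operatorname{Im}B\}$, and $N$ distinct points $x_j^{\mathsf d}$ with zero mean that span $X$. After an invertible linear map of $X$, we may assume that
$$\frac1N\sum_jG_1^{1/2}x_j^{\mathsf d}(x_j^{\mathsf d})^\top G_1^{1/2}$$
is $\eta\tau$ times the orthogonal projection onto $G_1^{1/2}X$. At $x=0$, all rows of the cost matrix coincide, so $\pi^*_{ij}=1/N$. Hence $0\in\mathcal R$ and $\mathcal W^2(0)=\eta r\tau$.

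By the zero row and column sums in Lemma 1, $(\phi_{ij})$ is orthogonal to $(f_i+g_j)$ in the inner product weighted by $\pi^*$. Thus
$$\sum_{i,j}\pi^*_{ij}\phi_{ij}(z)^2\le\frac1N\sum_{i,j}(z_i^\top G_1x_j^{\mathsf d})^2\le\eta\tau\|z\|_G^2 .$$
By (5), $\nabla^2V(0)\succeq(1-\eta)G$. So $0$ is an isolated equilibrium and a strict local minimizer of $U$. Asymptotic stability follows from (11). ∎

*Proof of Proposition 2.* Take $A_i=0$. Then $G_i=(T_{\rm h}B_iB_i^\top)^{-1}$ can be any positive definite $2\times2$ matrix. Let the desired states be the consecutive vertices of a regular $N$-gon with side length $2$, indexed modulo $N$. Let $t_i$ and $\nu_i$ be a unit tangent and a unit normal of the side $[x_i^{\mathsf d},x_{i+1}^{\mathsf d}]$. For $K\ge N/2$, set
$$G_i:=\tau(\lambda_it_it_i^\top+K\nu_i\nu_i^\top),\qquad\lambda_1:=N/2,\quad\lambda_i:=1/2\ \ (i\ge2).$$
The function $F_K(\pi):=\min_xJ(x,\pi)/\tau$ equals $F_0(\pi)+K\Psi(\pi)$, where
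$$F_0=\frac12\sum_i\lambda_i\operatorname{Var}_i\big((t_i^\top x_j^{\mathsf d})_j\big)+\sum_{i,j}\pi_{ij}\log\pi_{ij},\qquad\Psi=\frac12\sum_i\operatorname{Var}_i\big((\nu_i^\top x_j^{\mathsf d})_j\big)\ge0.$$

Let $\pi^s\in\mathcal T$ have the entries $\pi^s_{ii}=s$ and $\pi^s_{i,i+1}=1-s$. Near $\pi^{1/2}$, the zeros of $\Psi$ are exactly the matrices $\pi^s$. Along them,
$$F_0(\pi^s)=(2N-1)s(1-s)+N\big(s\log s+(1-s)\log(1-s)\big).$$
This function is symmetric about $1/2$ and has second derivative at least $2$. Its unique minimizer is therefore $s=1/2$.

Fix a small relatively open ball $O\subset\mathcal T$ centered at $\pi^{1/2}$, on whose closure the above description of the zeros of $\Psi$ holds. We also require that, for $\pi\in\bar O$, the point $\sum_j\pi_{1j}x_j^{\mathsf d}$ lie within distance $1/2$ of the midpoint of the first side. At every point of $\partial O$, either $\Psi>0$ or $F_0>F_0(\pi^{1/2})$. By compactness, for large $K$,
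$$\beta:=\min_{\partial O}F_K>F_K(\pi^{1/2}).$$

Hence $F_K$ attains its minimum over $\bar O$ at some $\tilde\pi\in O$. Put $\tilde x_i:=\sum_j\tilde\pi_{ij}x_j^{\mathsf d}$. For $\pi\in O$,
$$J(\tilde x,\pi)\ge\tau F_K(\pi)\ge\tau F_K(\tilde\pi)=J(\tilde x,\tilde\pi).$$
Convexity of $J(\tilde x,\cdot)$ then gives $\pi^*(\tilde x)=\tilde\pi$.

The open set $\{x:\pi^*(x)\in O,\ V(x)<\tau\beta\}$ thus contains $\tilde x$. It is forward invariant, because $V$ is nonincreasing by (10) and $\tau F_K(\pi^*(x))\le V(x)$. For any solution starting in this set, $x_1^\infty$ lies within $1/2$ of the midpoint of the first side, and hence at Euclidean distance at least $1/2$ from every vertex. Since $G_1\succeq(\tau N/2)I$, we obtain $\|x_1^\infty-x_j^{\mathsf d}\|_{G_1}^2\ge\tau N/8=N\varepsilon/16$ for all $j$. ∎

## References

[1] K. Ito and K. Kashima, "Entropic model predictive optimal transport over dynamical systems," arXiv:2301.06492, 2023.

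[2] K. Ito and K. Kashima, "Entropic model predictive optimal transport for underactuated linear systems," arXiv:2308.07599, 2023.

[3] M. Cuturi, "Sinkhorn distances: Lightspeed computation of optimal transport," in *Proc. NIPS*, 2013.

[4] K. Lee and R. Singh, "Fast and scalable multi-agent distribution matching via partitioned optimal transport," arXiv:2609.38960, 2026.

[5] K. Rose, "Deterministic annealing for clustering, compression, classification, regression, and related optimization problems," *Proc. IEEE*, vol. 86, no. 11, 1998.

[6] G. Mena, A. Nejatbakhsh, E. Varol, and J. Niles-Weed, "Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport," arXiv:2006.16548, 2020.

[7] G. Mena, "On model-based clustering with entropic optimal transport," arXiv:2605.03240, 2026.

[8] Q. Mérigot, F. Santambrogio, and C. Sarrazin, "Non-asymptotic convergence bounds for Wasserstein approximation using point clouds," arXiv:2106.07911, 2021.

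[9] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, 2005.

[10] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[11] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. ITCS*, 2017.

[12] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[13] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," in *Proc. SODA*, 2020.

[14] A. Jambulapati, V. Reis, and K. Tian, "Linear-sized sparsifiers via near-linear time discrepancy theory," in *Proc. SODA*, 2024.

[15] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," arXiv:2408.06146, 2024.

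[16] D. L. Kleinman, "An easy way to stabilize a linear constant system," *IEEE Trans. Autom. Control*, vol. 15, no. 6, 1970.

[17] G. Peyré and M. Cuturi, "Computational optimal transport," *Found. Trends Mach. Learn.*, vol. 11, no. 5–6, 2019.

[18] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
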